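# DIAGONALIZING LIFTED POLYMATROID INEQUALITIES IN OPTIMIZATION WITH INDICATOR VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study lifted polymatroid inequalities for functions of indicator variables and of $\sqrt{y'Qy}$, where $y\ge0$ has no upper bounds and $Q$ is positive semidefinite with nonpositive off-diagonal entries. The outer function is nonnegative, nondecreasing in $\sqrt{y'Qy}$, and satisfies a mild growth condition. We show that if the submodularity condition behind the inequalities holds for $Q=I$, then it holds for every such $Q$, and the convex hull follows from the case $Q=I$ by explicit convex changes of variables. There is one change of variables per permutation; it does not depend on the outer function and is computed by one Gaussian elimination. This gives convex hulls of quadratic, conic quadratic and fractional sets in the original variables, in every dimension. We also prove a converse for continuous convex functions that vanish at the origin and are positive elsewhere on the orthant. Finitely many perspective inequalities of degree $p>1$, composed with convex changes of variables, describe the convex hull only for separable $p$-th powers and, if $p=2$, for the quadratics above.

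## 1. INTRODUCTION

Given $N=\{1,\dots,n\}$ and $f:\{0,1\}^N\times\mathbb R^N_+\to\mathbb R_+$, the epigraph of $f$ with indicator variables is

$$X=\{(x,y,t)\in\{0,1\}^N\times\mathbb R^N_+\times\mathbb R:\ f(x,y)\le t,\ y_i(1-x_i)=0\ \ \forall i\in N\}.$$

Gómez [10] showed that, under a submodularity condition, the convex hull of $X$ is described by lifted polymatroid inequalities. Each inequality is defined by a maximization problem, which must be solved anew for every $f$.

Two of the cases solved in [10] share a feature. The inequalities for $(y_1-y_2)^2$ and $\sqrt{\sigma^2+(y_1-y_2)^2}$ are those for $y_1^2+y_2^2$ and $\sqrt{\sigma^2+y_1^2+y_2^2}$ after one and the same substitution,

$$(y_1,y_2)\ \mapsto\ \big((y_1-y_2)_+,\,(y_2-y_1)_+\big). \tag{1}$$

We ask which interactions between continuous variables can be removed by a substitution of this kind. Theorem 1 extends (1) to every M-matrix quadratic form in any dimension, and to every nondecreasing outer function that satisfies a growth condition and, in the diagonal case, the submodularity condition. Theorem 2 implies that no other norm on the orthant admits such substitutions, even when the outer function is the square.

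For quadratics on the orthant, convex hulls in the original variables are known in the separable case, through the perspective reformulation [1, 9, 12], and for two variables [2, 3, 14]. The diagonal conic quadratic case is solved in [11]. For M-matrix quadratics, the submodularity condition follows from a theorem of Topkis [18], and polynomial solvability is known [2, 5, 13]; these results give no formula for the hull. With free continuous variables, Liu et al. [15] give a semidefinite relaxation for positive definite M-matrices, with exponentially many polymatroid inequalities separated by a Cholesky factorization. It is exact when the linear term has one sign. Also with free variables, general extended formulations appear in [19], and [7] gives formulations of polynomial size for low-rank and tree structures. To our knowledge, no explicit description of the hull in the original variables was available for general M-matrices, for any of the three families in Section 4.

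**Notation** The indicator vector of $S\subseteq N$ is $x_S$, the support of $x\in\{0,1\}^N$ is $S_x$, and $e_j=x_{\{j\}}$. We write $\mathbb R^S_+$ for the vectors of $\mathbb R^N_+$ that vanish outside $S$, and $\operatorname{conv}$ for the closed convex hull. We let $0/0=0$, and $a/0=\infty$ for $a>0$. For a permutation $v=((1),\dots,(n))$, put $N^v_k=\{(1),\dots,(k)\}$; we say that $v$ *sorts* $x$ if $x_{(1)}\ge\dots\ge x_{(n)}$. For the natural order we drop the superscript $v$. An *M-matrix* is a symmetric positive semidefinite matrix $Q$, possibly singular, with $Q_{ij}\le0$ for $i\ne j$. We write $\|y\|_Q=\sqrt{y'Qy}$.

## 2. VALID INEQUALITIES

We first recall the construction of [10], with the sign of $\alpha$ reversed. For $\alpha\in\mathbb R^N$ let

$$g_\alpha(S)=\inf_{y\in\mathbb R^S_+}f(x_S,y)-\alpha'y,\qquad \pi^v_k(\alpha)=g_\alpha(N^v_k)-g_\alpha(N^v_{k-1}).$$

Let $B$ be the set of $\alpha$ for which $g_\alpha$ is finite, and let $A$ be the set of $\alpha\in B$ for which $g_\alpha$ is submodular. The lifted polymatroid inequality of $v$ is $\phi^v(x,y)\le t$, where

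$$\phi^v(x,y)=\sup_{\alpha\in A}\ \alpha'y+g_\alpha(\emptyset)+\sum_{k=1}^n\pi^v_k(\alpha)x_{(k)}. \tag{2}$$

Let $\bar f$ be the function whose epigraph is $\operatorname{conv}(X)$. Throughout, $x\in[0,1]^N$ and $y\in\mathbb R^N_+$.

**Proposition 1** (Gómez [10]). *We have $\phi^v\le\bar f$. If $A=B$ and $v$ sorts $x$, then $\phi^v(x,y)=\bar f(x,y)$.*

*Proof.* Since $f\ge0$, the function $\bar f$ is the supremum of the affine functions $\ell(x)+\alpha'y$ with $\ell(x_S)\le g_\alpha(S)$ for all $S$. The functions in (2) are among these [8]. Conversely, any such function has $\alpha\in B$. If $v$ sorts $x$, writing $x$ as a convex combination of the vectors $x_{N^v_k}$ gives $\ell(x)\le g_\alpha(\emptyset)+\sum_k\pi^v_k(\alpha)x_{(k)}$. $\square$

Now fix an M-matrix $Q$. Our change of variables $s^v:\mathbb R^N_+\to\mathbb R^N_+$ is defined by

$$\delta_y(S)=\min_{w\in\mathbb R^S_+}\|y-w\|_Q^2,\qquad s^v_{(k)}(y)=\sqrt{\delta_y(N^v_{k-1})-\delta_y(N^v_k)}. \tag{3}$$

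It is a Gram–Schmidt process in which one projects onto faces of the orthant instead of subspaces. We study it for the natural order; other orders follow by relabeling. Define

$$C_k=\{u\in\mathbb R^{N_k}_+:\ (Qu)_j\le0\ \ \forall j\ne k\},\qquad \gamma_\alpha(S)=\sup\{\alpha'z:\ z\in\mathbb R^S_+,\ \|z\|_Q\le1\}.$$

The next proof runs the pivoting method of Chandrasekaran [6] along the chain $N_1\subset\dots\subset N_n$.

**Lemma 1.** *Suppose $\gamma_\alpha(N)<\infty$. In $O(n^3)$ arithmetic operations one can find pairwise $Q$-orthogonal vectors $b^k\in C_k$ such that $w^k=b^1+\dots+b^k$ satisfies*

$$(Qw^k)_j\ge\alpha_j\quad\text{for } j\in N_k,\text{ with equality if }w^k_j>0. \tag{4}$$

*Moreover, $\gamma_\alpha(N_k)^2=\sum_{l\le k}\|b^l\|_Q^2$.*

*Proof.* We maintain a set $P$ and a vector $w\in\mathbb R^P_+$ such that $Q_{PP}\succ0$ and $(Qw)_P=\alpha_P$. Initially $P=\emptyset$ and $w=0$. In phase $k=1,\dots,n$, we perform the following pivot as long as some $j\in N_k$ has $\alpha_j>(Qw)_j$.

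Let $u_j=1$, let $u_P=-Q_{PP}^{-1}Q_{Pj}$, and let $u$ vanish elsewhere. A positive definite M-matrix has a nonnegative inverse [4], so $u\ge0$. Since $(Qu)_P=0$, we have $u'Qu=(Qu)_j$ and $u'Qw=0$. Hence

$$\alpha'u=u'(\alpha-Qw)=\alpha_j-(Qw)_j>0.$$

As $\gamma_\alpha(N)<\infty$, this forces $u'Qu>0$. The number $u'Qu$ is the Schur complement of $Q_{PP}$ in the principal submatrix on $P\cup\{j\}$, so that submatrix is positive definite. Replacing $w$ by $w+(\alpha'u/u'Qu)\,u$ and adding $j$ to $P$ preserves the invariants. There are at most $n$ pivots, and each takes $O(n^2)$ operations if $Q_{PP}^{-1}$ is updated.

Let $(P_k,w^k)$ be the state after phase $k$, and let $b^k=w^k-w^{k-1}$. Then (4) holds, and $b^k\ge0$ is supported on $P_k\subseteq N_k$. If $j\notin P_k$, then $(Qb^k)_j\le0$ by the sign pattern of $Q$. If $j\in P_k$ and $j<k$, then $(Qb^k)_j=\alpha_j-(Qw^{k-1})_j\le0$. Thus $b^k\in C_k$. For $l>k$ the vector $Qb^l$ vanishes on $P_k$, which gives orthogonality.

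Finally, for $z\in\mathbb R^{N_k}_+$, (4) gives $\alpha'z\le z'Qw^k\le\|z\|_Q\|w^k\|_Q$, with equality at $z=w^k$. Hence $\gamma_\alpha(N_k)=\|w^k\|_Q$. $\square$

**Proposition 2.** *For $y\ge0$ and $k\in N$,*

$$s_k(y)=\max\{u'Qy:\ u\in C_k,\ \|u\|_Q\le1\} \tag{5}$$

*and*

$$s_k(y)=\min\{\|d\|_Q:\ d\in\mathbb R^N,\ w\in\mathbb R^{N_{k-1}}_+,\ (Qy)_j\le(Qw+Qd)_j\ \ \forall j\in N_k\}. \tag{6}$$

*The function $s_k$ is convex and vanishes when $y_k=0$, and $\|s(y)\|_2=\|y\|_Q$. The numbers $s_1(y)^2,\dots,s_n(y)^2$ can be computed in $O(n^3)$ arithmetic operations in total.*

*Proof.* Apply Lemma 1 to $\alpha=Qy$, for which $\gamma_\alpha(N)\le\|y\|_Q$. Conditions (4) are the KKT conditions for $\delta_y(N_k)$. Therefore $\delta_y(N_k)=\|y\|_Q^2-\|w^k\|_Q^2$, and

$$s_k(y)=\|b^k\|_Q,\qquad y'Qb^k=(w^k)'Qb^k=s_k(y)^2. \tag{7}$$

If $u$ is feasible in (5) and $(d,w)$ is feasible in (6), then

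$$u'Qy\le u'Qw+u'Qd\le u'Qd\le\|d\|_Q.$$

By (7), equality holds for $(d,w)=(b^k,w^{k-1})$ and $u=b^k/s_k(y)$, or $u=0$ if $s_k(y)=0$. This proves (5) and (6), and convexity follows from (5). If $y_k=0$, then $u'Qy\le0$ for all $u\in C_k$, so $s_k(y)=0$. The norm identity follows by telescoping (3). $\square$

In matrix terms, the computation is a Gaussian elimination with postponed pivots. Start with $R=Q$. In phase $k$, while some remaining index $j\le k$ has $(Ry)_j>0$, add $(Ry)_j^2/R_{jj}$ to $s_k^2$, replace $R$ by its Schur complement with respect to $j$, and delete $y_j$. For $y'Qy=(y_1-y_2)^2$, both orders give (1).

We now consider functions

$$f_Q(x,y)=\Psi(S_x,\|y\|_Q),$$

where $\Psi:2^N\times\mathbb R_+\to\mathbb R_+$ is nondecreasing in its second argument. Objects associated with $f_Q$ carry the index $Q$. Let $\Gamma(S,\gamma)=\inf_{r\ge0}\Psi(S,r)-\gamma r$. We assume the growth condition

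$$\Gamma(N,\gamma)>-\infty\ \Longrightarrow\ \Gamma(S,\gamma)>-\infty\qquad\forall S\subseteq N,\ \gamma\ge0. \tag{8}$$

It holds, for example, if every $\Psi(S,\cdot)$ grows superlinearly, or if every difference $\Psi(N,\cdot)-\Psi(S,\cdot)$ is bounded above.

**Theorem 1.** *Let $\Psi$ be as above and satisfy (8), and suppose that $A_I=B_I$. Then every M-matrix $Q$ satisfies $A_Q=B_Q$, and for every permutation $v$,*

$$\phi^v_Q(x,y)\ \le\ \phi^v_I\big(x,s^v(y)\big)\ \le\ \bar f_Q(x,y). \tag{9}$$

*Both inequalities are equalities when $v$ sorts $x$. The first is an equality for all $x$ if each coefficient $\pi^v_k(a)$ of $f_I$ is nonincreasing in $a\in B_I\cap\mathbb R^N_+$.*

*Proof.* If $\gamma_\alpha(N)=\infty$, then $g^Q_\alpha(N)=-\infty$. Otherwise, the supremum of $\alpha'z$ over $z\in\mathbb R^S_+$ with $\|z\|_Q\le r$ is $\gamma_\alpha(S)r$, and monotonicity of $\Psi$ gives

$$g^Q_\alpha(S)=\Gamma(S,\gamma_\alpha(S)). \tag{10}$$

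By (8), $\alpha\in B_Q$ if and only if $\gamma_\alpha(N)<\infty$ and $\Gamma(N,\gamma_\alpha(N))>-\infty$. For $Q=I$ we have $\gamma_a(S)^2=\sum_{i\in S}(a_i)_+^2$, so only vectors $a\ge0$ are needed in $\phi^v_I$. We take $v$ to be the natural order.

Let $\alpha\in B_Q$, take $b^1,\dots,b^n$ from Lemma 1, and set $a_k=\|b^k\|_Q$. By Lemma 1 and (10), $a\in B_I=A_I$ and

$$g^Q_\alpha(N_k)=g^I_a(N_k),\qquad k=0,\dots,n. \tag{11}$$

By (4) and (5), every $y\ge0$ satisfies

$$\alpha'y\le y'Qw^n=\sum_{k}y'Qb^k\le a's(y). \tag{12}$$

If $y\in\mathbb R^S_+$, then $s(y)\in\mathbb R^S_+$ and $f_Q(x_S,y)=f_I(x_S,s(y))$ by Proposition 2. Hence (12), submodularity of $g^I_a$, and (11) give

$$g^Q_\alpha(S)\ge g^I_a(S)\ge g^Q_\alpha(\emptyset)+\sum_{k\in S}\big(g^Q_\alpha(N_k)-g^Q_\alpha(N_{k-1})\big).$$

The inequality between the outer terms holds for every ordering of $N$. For an ordering in which $S\cap T$, $T$ and $S\cup T$ are initial segments, it reads

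$$g^Q_\alpha(S)\ge g^Q_\alpha(S\cap T)+g^Q_\alpha(S\cup T)-g^Q_\alpha(T).$$

Thus $A_Q=B_Q$. The first inequality in (9) follows from (11) and (12).

By (5), and since only $a\ge0$ is needed, $\phi^v_I(x,s(y))$ is a supremum of affine functions of $(x,y)$. At every point of $X_Q$ it is at most $f_I(x,s(y))=f_Q(x,y)\le t$. This proves the second inequality. If $v$ sorts $x$, the outer terms of (9) agree by Proposition 1.

For the last claim, fix $y$ and $a\in B_I\cap\mathbb R^N_+$. Setting $a_k=0$ whenever $s_k(y)=0$ keeps $a$ in $B_I$ and, by hypothesis, does not decrease the objective defining $\phi^v_I(x,s(y))$. Take now the vectors $b^k$ of (7), let $u^k=a_kb^k/s_k(y)$, with $u^k=0$ if $s_k(y)=0$, and put

$$\alpha=Q(u^1+\dots+u^n).$$

Then $\alpha'y=a's(y)$. For $z\in\mathbb R^{N_k}_+$ we have $\alpha'z\le z'Q(u^1+\dots+u^k)$, with equality at $z=u^1+\dots+u^k$. So $\gamma_\alpha(N_k)^2=\sum_{l\le k}a_l^2$. It follows that $\alpha\in B_Q=A_Q$ and that (11) holds. Hence $\alpha$ has the same objective value in $\phi^v_Q(x,y)$ as $a$ has in $\phi^v_I(x,s(y))$. $\square$

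**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\operatorname{conv}(X_Q)=\{(x,y,t)\in[0,1]^N\times\mathbb R^N_+\times\mathbb R:\ \phi^v_I(x,s^v(y))\le t\ \text{ for all permutations } v\}.$$

A most violated inequality is found by sorting $x$, and is evaluated by one elimination and one evaluation of $\phi^v_I$. Since $\phi^v_I$ is nondecreasing in $y$, formula (6) turns any conic quadratic representation of $\phi^v_I(x,y)\le t$ into one of $\phi^v_I(x,s^v(y))\le t$, with $O(n^2)$ additional variables.

## 3. NECESSITY OF M-MATRICES

For $\Psi(S,r)=r^2$, Corollary 1 describes the hull by finitely many perspective inequalities, each composed with a convex change of variables. We now determine which positive convex functions have such a description. No submodularity, smoothness or homogeneity is assumed.

**Theorem 2.** *Let $p>1$. Let $f=f(y)$ be continuous and convex on $\mathbb R^N_+$, with $f(0)=0$ and $f(y)>0$ for $y\ne0$. The following are equivalent.*

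*(a) There are a finite set $M$ and convex functions $s^m_i:\mathbb R^N_+\to\mathbb R_+$ such that $\operatorname{conv}(X)$ is described by $0\le x\le1$, $y\ge0$ and*

$$\sum_{i\in N}\frac{s^m_i(y)^p}{x_i^{p-1}}\le t,\qquad m\in M. \tag{13}$$

*(b) Either $f(y)=\sum_ic_iy_i^p$ with all $c_i>0$, or $p=2$ and $f(y)=y'Qy$ for a positive definite M-matrix $Q$.*

*Proof.* If (b) holds, then (a) follows from the perspective reformulation [1, 9, 12] in the first case, and from Corollary 1 in the second (see Section 4.1).

Assume (a). Write $q^m_i=(s^m_i)^p$, and let $O$ be the open positive orthant. The value $\bar f(x,y)$ is the largest left-hand side in (13); call $m$ *tight at $(x,y)$* if it attains this value. We will show that, near every point of $O$, the function $f$ is a sum of $n$ $p$-th powers of affine functions.

*Step 1: consequences of validity.* If $y_i=0$, then $(x_{N\setminus\{i\}},y,f(y))\in X$, so $s^m_i(y)=0$. For any $y\ge0$, $j\ne i$ and $\theta>0$, convexity then gives

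$$s^m_i(y+\theta e_j)\le(1-\varepsilon)\,s^m_i\Big(\frac y{1-\varepsilon}\Big)+\varepsilon\, s^m_i\Big(\frac{\theta e_j}{\varepsilon}\Big)\longrightarrow s^m_i(y)\quad\text{as }\varepsilon\downarrow0.$$

Thus $s^m_i$ is nonincreasing in $y_j$ for $j\neq i$. The inequality $f(y)\le t$ is valid for $\operatorname{conv}(X)$, so

$$f(y)=\bar f(x_N,y)=\max_{m}\sum_iq^m_i(y). \tag{14}$$

Choosing $m$ that attains this maximum at $e_j+e_k$, with $j\ne k$, we get

$$f(e_j+e_k)\le q^m_j(e_j)+q^m_k(e_k)\le f(e_j)+f(e_k). \tag{15}$$

By (14), $f^{1/p}$ is convex. It vanishes at the origin and has a positive minimum on the unit simplex, so $f$ grows superlinearly. Therefore $X$ is a finite union of closed convex sets with the same recession cone, and its convex hull is already closed [17, Corollary 9.8.1]. Whenever $\bar f(x,y)<\infty$, there is thus an *optimal mixture*: weights $\lambda_S\ge0$ summing to one and points $z^S\in\mathbb R^S_+$ with

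$$\big(x,\,y,\,\bar f(x,y)\big)=\sum_{S\subseteq N}\lambda_S\,\big(x_S,\,z^S,\,f(z^S)\big).$$

*Step 2: equality conditions.* Let $x,y\in O$, take an optimal mixture, and let $m$ be tight at $(x,y)$. Write $s_i=s^m_i$, and let $L$ be any matrix whose $i$-th row $L_i$ is a subgradient of $s_i$ at $y$. By the subgradient and Hölder inequalities,

$$s_i(y)=\sum_S\lambda_S\big(s_i(y)+L_i(z^S-y)\big)\le\sum_{S\ni i}\lambda_Ss_i(z^S)\le x_i^{1-1/p}\Big(\sum_{S\ni i}\lambda_Ss_i(z^S)^p\Big)^{1/p}.$$

Together with (14), this gives

$$\bar f(x,y)=\sum_i\frac{s_i(y)^p}{x_i^{p-1}}\le\sum_S\lambda_S\sum_{i\in S}s_i(z^S)^p\le\sum_S\lambda_Sf(z^S)=\bar f(x,y).$$

So all these inequalities are equalities. Equality in Hölder's inequality makes $s_i(z^S)$ constant over the sets $S\ni i$ of positive weight. Hence, whenever $\lambda_S>0$,

$$s_i(y)+L_i(z^S-y)=\frac{s_i(y)}{x_i}\quad\forall i\in S,\qquad\text{and}\qquad f(z^S)=\sum_{i\in S}\frac{q^m_i(y)}{x_i^p}. \tag{16}$$

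*Step 3: for fixed $y$, one inequality per permutation suffices.* Fix $y\in O$ and $v$, and let $D=\{x:1>x_{(1)}>\dots>x_{(n)}>0\}$. In the variables $x_i^{1-p}$, the set $D$ is open and convex, and $\bar f(\cdot,y)$ is a maximum of finitely many linear functions. We claim that it is linear on $D$.

Otherwise there are $m,m'$ with $c=q^m(y)-q^{m'}(y)\ne0$ that are both tight on a nonempty, relatively open subset $H$ of the hypersurface $\{x\in D:\sum_ic_ix_i^{1-p}=0\}$. The support $J$ of $c$ has at least two elements. At each $x\in H$, some set $S$ of positive weight meets $J$, and (16) applied to $m$ and $m'$ gives

$$\sum_{i\in S}c_ix_i^{-p}=0.$$

These finitely many closed conditions cover $H$, so one of them holds on a nonempty, relatively open subset of $H$. There, the gradient of $\sum_{i\in S}c_ix_i^{-p}$ is nonzero and normal to $H$. Hence, for some $\kappa\ne0$,

$$(x_S)_i\,c_ix_i^{-p-1}=\kappa\,c_ix_i^{-p}\qquad\forall i\in N.$$

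This forces $x_i=1/\kappa$ for all $i\in J$, which is impossible in $D$. The claim follows.

Thus some $m$ is tight at $(x,y)$ for all positive $x$ sorted by $v$. Call it *$v$-tight at $y$*, and put $q^v(y)=q^m(y)$. This vector does not depend on the choice of $m$, because the functions $x_i^{1-p}$ are linearly independent on $D$. For $T\subseteq N$ define

$$E_T(y)=\max_m\sum_{i\in T}q^m_i(y).$$

The function $E_T$ is convex, and is nonincreasing in $y_j$ for $j\notin T$. It is the limit of $\varepsilon^{p-1}\bar f(x_{N\setminus T}+\varepsilon x_T,\,y)$ as $\varepsilon\downarrow0$. Consequently,

$$E_T(y)=\sum_{i\in T}q^v_i(y)\quad\text{if }y\in O\text{ and }v\text{ lists }T\text{ last}. \tag{17}$$

Each $q^v_i$ is therefore a difference of two convex functions, and is continuous on $O$. It follows that the set of points at which a given $m$ is $v$-tight, namely $\{y\in O:q^m(y)=q^v(y)\}$, is closed in $O$.

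*Step 4: for every $y\in O$ there is a $v$ with $q^v(y)\in O$.* Let $T\ne\emptyset$. We have $E_T(y)>0$. Otherwise, for $i\in T$, the point $(x_{N\setminus\{i\}},y,f(y))$ would satisfy (13), and its optimal mixture would force $y_i=0$.

By convexity, the directional derivative satisfies $E_T'(y;y)\ge E_T(y)-E_T(0)>0$. It is sublinear in the direction, so $E_T'(y;e_i)>0$ for some $i$, and necessarily $i\in T$. We claim that $E_T(y)>E_{T\setminus\{i\}}(y)$.

Let $v$ list $T$ last, with $i$ first within $T$. Some $m$ is $v$-tight at $y+\theta e_i$ along a sequence $\theta\downarrow0$, and hence also at $y$. If the claim fails, then $s^m_i(y)=0$ by (17), so $s^m_i(y+\theta e_i)=O(\theta)$. Along the sequence,

$$E_T(y+\theta e_i)=q^m_i(y+\theta e_i)+E_{T\setminus\{i\}}(y+\theta e_i)\le O(\theta^p)+E_T(y),$$

which contradicts $E_T'(y;e_i)>0$. Now start from $T=N$ and remove one such index at a time. By (17), the order of removal is the required permutation.

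*Step 5: the local form of $f$.* Fix $y^0\in O$, choose $v$ by Step 4, and relabel so that $v$ is the natural order. The set $U=\{y\in O:q^v(y)\in O\}$ is open and contains $y^0$. Put $r_i(y)=q^v_i(y)^{1/p}$ and

$$\Sigma=\{\tau\in\mathbb R^N:\ 0<\tau_1<\dots<\tau_n<1/n\}.$$

For $y\in U$ and $\tau\in\Sigma$, let $x_i=1/(1+\tau_i)$ and choose an optimal mixture for $(x,y)$. Then $v$ sorts $x$, and $\lambda_N\ge1-\sum_i(1-x_i)>0$. Write $z(\tau)=z^N$. For every $m$ that is $v$-tight at $y$, and every subgradient matrix $L$ of $s^m$ at $y$, (16) gives

$$L_i\big(z(\tau)-y\big)=\tau_i\,r_i(y)\quad\forall i,\qquad f(z(\tau))=\sum_i\big(r_i(y)+L_i(z(\tau)-y)\big)^p. \tag{18}$$

The vectors $(\tau_ir_i(y))_{i\in N}$ fill an open set. Hence $L$ is invertible, and $W(y)=\{z(\tau):\tau\in\Sigma\}$ is open. Since $z(\tau)$ was chosen independently of $m$ and $L$, equation (18) determines $L=L(y)$ uniquely.

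The map $y\mapsto L(y)$ is continuous on $U$. Indeed, subgradients are locally bounded, so every sequence tending to $y$ has a subsequence along which one $m$ is $v$-tight and the matrices converge. That $m$ is $v$-tight at $y$ by Step 3. The limit is a subgradient matrix of $s^m$ at $y$, and so equals $L(y)$.

Choose $d$ with $L_i(y^0)d=i\,r_i(y^0)$ for all $i$, and let $y=y^0-\varepsilon d$. Then

$$\frac{L_i(y)(y^0-y)}{r_i(y)}=\varepsilon\,(i+o(1))\quad\text{as }\varepsilon\downarrow0.$$

For small $\varepsilon>0$ this vector lies in $\Sigma$, so $y^0\in W(y)$. By (18), on a neighborhood of $y^0$,

$$f(z)=\sum_{i=1}^n\ell_i(z)^p, \tag{19}$$

where the $\ell_i$ are affine and positive there, and their linear parts are the rows of an invertible matrix $L$.

*Step 6: conclusion.* By Step 5, $f$ is real analytic on $O$ and has a nonsingular Hessian at every point of $O$. Fix one representation (19).

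If $p=2$, analyticity and continuity extend (19) to $\mathbb R^N_+$. Since $f(0)=0$, the $\ell_i$ are linear. So $f(y)=y'Qy$ with $Q=L'L\succ0$, and (15) gives $Q_{jk}\le0$ for $j\ne k$.

If $p\ne2$, then (19) extends to the open convex set $O'=\{z\in O:\ell_i(z)>0\ \forall i\}$, on which

$$\det\nabla^2f(z)=\big(p(p-1)\big)^n(\det L)^2\prod_i\ell_i(z)^{p-2}.$$

At a boundary point of $O'$ lying in $O$, this expression would tend to $0$ or to $\infty$, which is impossible. Hence $O'=O$, and (19) holds on $\mathbb R^N_+$ with all $\ell_i\ge0$. Since $f(0)=0$, the $\ell_i$ are linear, with nonnegative coefficients. Finally, $(a+b)^p>a^p+b^p$ for $a,b>0$, so (15) allows only one positive coefficient in each $\ell_i$. Thus $f(y)=\sum_ic_iy_i^p$, with $c_i=f(e_i)>0$. $\square$

Positivity of $f$ cannot be dropped. For every $p>1$, the hull for $|y_1-y_2|^p$ is described by the bounds and one inequality (13), with the substitution (1). This inequality is valid and convex, and each point satisfying it is a point of a one-variable perspective set plus a multiple of the recession direction $y=(1,1)$.

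## 4. SPECIAL CASES

We now apply Theorem 1 to the three families of [10], each with an arbitrary M-matrix $Q$ and with $y\ge0$. Only the case $Q=I$ requires any calculation. In all three families the coefficients $\pi^v_k(a)$ are nonincreasing in $a\ge0$, so the formulas below are exactly the lifted polymatroid inequalities (2).

**4.1. Quadratic function with an M-matrix.** Let $X_q$ be the set $X$ for $f(x,y)=y'Qy$, that is, for $\Psi(S,r)=r^2$. Condition (8) holds. For $a\ge0$, the function $g^I_a(S)=-\frac14\sum_{i\in S}a_i^2$ is modular, and $\phi^v_I(x,y)=\sum_iy_i^2/x_i$.

**Proposition 3.** *The set $\operatorname{conv}(X_q)$ is given by $0\le x\le1$, $y\ge0$ and*

$$\sum_{k=1}^n\frac{\delta_y(N^v_{k-1})-\delta_y(N^v_k)}{x_{(k)}}\le t\quad\text{for all permutations }v. \tag{20}$$

*Membership can be tested, and a most violated inequality found, in $O(n^3)$ arithmetic operations.*

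For $n=2$ this recovers the hulls in [2, 3]. In general, $\delta_y(S)=y'Qy+g^Q_{2Qy}(S)$ is submodular. Thus, for fixed $y$, inequalities (20) are ordinary polymatroid inequalities in the reciprocals $1/x_i$. For positive $x$, the envelope $\bar f(x,y)$ is the Lovász extension [16] of $T\mapsto\delta_y(N\setminus T)$, evaluated at $(1/x_1,\dots,1/x_n)$.

As an example, take $f=\sum_{i<n}(y_i-y_{i+1})^2$ with $n\ge2$, $y_i=n-i$ and $x=(\varepsilon,1,\dots,1)$. Here $Qy=e_1-e_n$, so no pivot occurs until index 1, which is sorted last. Hence $\bar f(x,y)=(n-1)/\varepsilon$. Adding up the pairwise inequalities of [2] gives only $1/\varepsilon+n-2$, and the ratio tends to $n-1$ as $\varepsilon\downarrow0$.

**4.2. Conic quadratic function with an M-matrix.** Let $\sigma:2^N\to\mathbb R_+$ be nondecreasing and submodular, and let $X_{cq}$ be the set $X$ for

$$f(x,y)=\sqrt{\sigma(S_x)^2+y'Qy}.$$

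This includes $\sqrt{c_0+c'x+y'Qy}$ with $c_0\ge0$ and $c\ge0$. We have $\Gamma(S,\gamma)=\sigma(S)\sqrt{1-\gamma^2}$ for $\gamma\le1$ and $\Gamma(S,\gamma)=-\infty$ otherwise, so (8) holds. For $a\ge0$ with $\|a\|_2\le1$,

$$g^I_a(S)=\sigma(S)\rho(S),\qquad\rho(S)=\Big(1-\sum_{i\in S}a_i^2\Big)^{1/2}.$$

The function $\rho$ is nonnegative, nonincreasing and submodular. The increment of $g^I_a$ at $j\notin S$ is

$$\big(\sigma(S\cup\{j\})-\sigma(S)\big)\,\rho(S)\;-\;\sigma(S\cup\{j\})\,\big(\rho(S)-\rho(S\cup\{j\})\big).$$

The first product is nonincreasing, and the second is nondecreasing, both in $S$ and in $a$. Hence $A_I=B_I$, and the coefficients $\pi^v_k(a)$ are nonincreasing.

To compute $\phi^v_I$, take the natural order and write $\sigma_k=\sigma(N_k)$, $\rho_k=\rho(N_k)$, $x_0=1$ and $x_{n+1}=0$. The objective in (2) is

$$\sum_{k=1}^na_ky_k+\sum_{k=0}^n(x_k-x_{k+1})\,\sigma_k\rho_k,$$

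subject to $\rho_0=1$, $a_k^2+\rho_k^2=\rho_{k-1}^2$ and $a,\rho\ge0$. Define $\eta_n=\sigma_nx_n$ and

$$\eta_{k-1}=\sigma_{k-1}(x_{k-1}-x_k)+\sqrt{y_k^2+\eta_k^2}.$$

Backward induction gives $\eta_k\ge\sigma_kx_k\ge0$. For fixed $\rho_{k-1}$, the maximum of $a_ky_k+\rho_k\eta_k$ is therefore $\rho_{k-1}\sqrt{y_k^2+\eta_k^2}$. Eliminating $a_n,\dots,a_1$ in turn yields $\phi^v_I(x,y)=\eta_0$.

**Proposition 4.** *The set $\operatorname{conv}(X_{cq})$ is given by $0\le x\le1$, $y\ge0$ and $\eta^v_0\le t$ for all permutations $v$, where $x_{(0)}=1$, $\eta^v_n=\sigma(N)x_{(n)}$ and*

$$\eta^v_{k-1}=\sigma(N^v_{k-1})\big(x_{(k-1)}-x_{(k)}\big)+\sqrt{\delta_y(N^v_{k-1})-\delta_y(N^v_k)+(\eta^v_k)^2},\qquad k=n,\dots,1.$$

For constant $\sigma$, the hull for diagonal $Q$ was found in [11], and the case $y'Qy=(y_1-y_2)^2$ is Proposition 3 of [10].

**4.3. Fractional function: M-matrix quadratic over nondecreasing supermodular.** Let $h:2^N\to\mathbb R_+$ be nondecreasing, supermodular and positive on nonempty sets. Let $X_f$ be the set $X$ for $f(x,y)=y'Qy/h(S_x)$. We take $\Psi(S,r)=r^2/h(S)$ for $S\ne\emptyset$. Since $y=0$ when $S=\emptyset$, we may take $\Psi(\emptyset,r)=r^2$. Condition (8) holds by superlinear growth.

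For $a\ge0$, we have $g^I_a(S)=-\frac14h(S)\sum_{i\in S}a_i^2$, which is submodular [10, Section 3.3]. Its increments are nonincreasing in $a$ because $h$ is nondecreasing. Collecting terms gives

$$\sum_k\pi^v_k(a)x_{(k)}=-\frac14\sum_ka_{(k)}^2H^v_k(x),\qquad H^v_k(x)=h(N^v_k)x_{(k)}+\sum_{l>k}\big(h(N^v_l)-h(N^v_{l-1})\big)x_{(l)}.$$

Maximizing over each $a_i$ separately gives $\phi^v_I(x,y)=\sum_ky_{(k)}^2/H^v_k(x)$, as in [10].

**Proposition 5.** *The set $\operatorname{conv}(X_f)$ is given by $0\le x\le1$, $y\ge0$ and*

$$\sum_{k=1}^n\frac{\delta_y(N^v_{k-1})-\delta_y(N^v_k)}{H^v_k(x)}\le t\quad\text{for all permutations }v.$$
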